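# A Parity Criterion for Decentralized Static Stabilization of Discrete-Time Single-Input Subsystems with Matched Linear Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven design of Liao et al. (2024) obtains decentralized static gains from a linear matrix inequality (LMI) that limits the strength of the interconnections. We study when this limit can be removed, assuming controllable subsystems, linear interconnections that enter through the input channels, and noise-free data pooled from the whole network. For single-input subsystems on a given digraph, every such interconnection can be stabilized by real decentralized static gains if and only if each strongly connected component contains at most one subsystem of odd order. The closed loop can then be made deadbeat. The condition is sufficient for any number of inputs, and it can be dropped if all subsystems are fully actuated and have order at least two. For an Euler-discretized spring-mass ring with normalized stiffness $c$, the LMI requires $c<1/2$, while deadbeat gains exist for every $c$. Exponential decay with size-independent constants is attainable on arbitrarily large rings exactly when $c<1$.

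## 1. Introduction

Large-scale systems are usually controlled by local laws, each of which reads the state of one subsystem. Liao et al. (2024) showed how to compute such laws in discrete time from records of states, inputs and interconnection signals. Their LMI covers every interconnection with a given Lipschitz bound, and they note that it may be conservative. When the interconnections are linear, as in their spring-mass example, the same records determine them exactly. We ask how much more coupling can then be tolerated with the same data and the same laws $u_i=K_ix_i$.

In continuous time, interconnections that enter through the input channels can be dominated by high local gain (Šiljak, 1991). That argument fails in discrete time, where the poles must stay in a bounded set. Wang and Davison (1973) and Corfmat and Morse (1976) settle decentralized stabilization and pole assignment for dynamic controllers. Static and low-order controllers are studied by Wang (1994), Ravi et al. (1995), and Leventides and Karcanias (1995). Those results mainly concern generic plants, and they obtain real gains from a mod 2 argument or from a surplus of parameters. Neither is available for $M\ge2$ coupled masses, where there are as many gains as poles and the number $(2M)!/2^M$ of complex solutions is even.

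The closest earlier result is the theorem of Friedland (1977) that adding a *complex* diagonal matrix can give any complex matrix any spectrum. Alexander (1978) proved it by topological degree. Signed counts of real solutions were used for pole placement by Eremenko and Gabrielov (2002), and the count of real polynomial factorizations that we need is in Soprunova and Sottile (2006, Section 7). Our first theorem combines these ideas.

For controllable subsystems with matched linear interconnections, this paper proves the following.

- Real deadbeat gains exist at every coupling strength if each strongly connected component has at most one subsystem of odd order (Theorem 1).
- For single-input subsystems, this condition is necessary on every digraph for all such interconnections to be stabilizable (Theorem 2).
- For fully actuated subsystems of order at least two, deadbeat gains exist without any parity condition (Theorem 3).

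These gains are implemented locally, but they depend on the data of the whole network. They are designed for the identified interconnection and carry no guarantee for its whole Lipschitz class.

Section 2 describes the setting, and Section 3 contains the three theorems. Section 4 finds exact coupling thresholds for spring-mass rings, and Section 5 concludes.

*Notation:* $\mathcal P_n\cong\mathbb R^n$ is the set of real monic polynomials of degree $n$. For $p\in\mathcal P_n$, $\sigma(p)$ is the largest modulus of a root, and $p^{[t]}(z)=t^{-n}p(tz)$. The companion matrix $C(p)$ has ones on its superdiagonal and the negated coefficients of $p$ in its last row. Bounds and limits of polynomials refer to their coefficients. We write $\iota_k$ for a unit vector, $\mathbf 1$ for the all-ones vector, $\operatorname{adj}$ for the adjugate, and $\dagger$ for the pseudoinverse. The relation $a\asymp b$ means that $a/b$ has a finite nonzero limit.

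## 2. Preliminaries

### 2.1 System Description

Let $\mathcal D$ be a digraph without loops on $\{1,\dots,M\}$, and consider

$$x_i(k+1)=A_ix_i(k)+B_iu_i(k)+\sum_{j\to i}G_{ij}g_{ij}(x_j(k)),\tag{1}$$

where $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$ and $N=\sum_i n_i$. Vertex $i$ is called *odd* if $n_i$ is odd.

**Assumption 1.**

1. Each pair $(A_i,B_i)$ is controllable, and $B_i$ has full column rank.
2. The interconnections are linear and matched: $G_{ij}g_{ij}(x)=B_iE_{ij}x$ for real matrices $E_{ij}$.

Put $E_{ij}=0$ if $j\to i$ is not an arc, and let $E=[E_{ij}]$ and $B=\operatorname{diag}\{B_i\}$. The laws $u_i=K_ix_i$ give the closed-loop matrix

$$F=\operatorname{diag}\{A_i+B_iK_i\}+BE.$$

The gains are *stabilizing* if $F$ is Schur, and *deadbeat* if $F^N=0$. All gains in this paper are real.

### 2.2 Data Matrices

Consider one noise-free experiment on (1). Let $U_i$, $X_i$ and $\Phi_{ij}$ collect the samples of $u_i$, $x_i$ and $g_{ij}(x_j)$ at times $0,\dots,T-1$. Let $X_i^+$ collect those of $x_i$ at times $1,\dots,T$. Stack the $\Phi_{ij}$ into $\Phi_i$, and concatenate the $G_{ij}$ into $\mathcal G_i$. The rank condition of Liao et al. (2024) is that

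$$Y_i=\begin{bmatrix}U_i^\top&\Phi_i^\top&X_i^\top\end{bmatrix}^\top\quad\text{has full row rank for every }i.\tag{2}$$

**Lemma 1.** Under Assumption 1 and (2), the data determine all $A_i$, $B_i$ and $E_{ij}$.

*Proof.* From $X_i^+=[B_i\ \mathcal G_i\ A_i]Y_i$ we get $[B_i\ \mathcal G_i\ A_i]=X_i^+Y_i^\dagger$. Also $B_iE_{ij}X_j=G_{ij}\Phi_{ij}$, so $E_{ij}=B_i^\dagger G_{ij}\Phi_{ij}X_j^\dagger$. ∎

We assume (2) from now on, so any gains determined by the model are determined by the data.

**Remark 1.** Suppose $\|g_{ij}(x)\|\le\|W_{ij}x\|$, and let $\mathcal W_i$ stack the matrices $W_{ji}$. Under (2), the decision variable of Liao et al. parameterizes an arbitrary local gain and Lyapunov matrix. By the bounded real lemma, their LMI is feasible exactly when there are $K_i$ with $A_i+B_iK_i$ Schur and

$$\|\mathcal W_i(zI-A_i-B_iK_i)^{-1}\mathcal G_i\|_\infty<1\quad\text{for all }i.\tag{3}$$

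## 3. Main Results

We take the local characteristic polynomials $p_i\in\mathcal P_{n_i}$ as design variables. The first lemma bounds them in terms of the global characteristic polynomial.

**Lemma 2.** Let $p=\prod_i p_i$ and $\chi\in\mathcal P_N$. Suppose that, for $1\le k\le N$, the coefficient of $z^{N-k}$ has modulus at most $\Gamma$ in $\chi$ and at most $\Gamma(1+\sigma(p))^{k-1}$ in $\chi-p$. Then $\sigma(p)\le\max\{1,2^{N+1}\Gamma\}$.

In particular, suppose that

$$\chi=\prod_i p_i+\sum_{I\subsetneq\{1,\dots,M\}}f_I\prod_{i\in I}p_i,\qquad \deg f_I<\sum_{i\notin I}n_i.\tag{4}$$

If $\chi$ and the polynomials $f_I$ range over bounded sets, then so do the $p_i$.

*Proof.* Suppose $s=\sigma(p)\ge1$. The coefficient of $z^{N-k}$ in $p$ has modulus at most $2^k\Gamma s^{k-1}$. Evaluating $p$ at a root of modulus $s$ gives $s^N\le2^{N+1}\Gamma s^{N-1}$.

In (4), the coefficient of $z^{N-k}$ in $f_I\prod_{i\in I}p_i$ is a bounded combination of elementary symmetric functions of degree at most $k-1$ in roots of $p$. Hence the first part applies. ∎

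The next count is known (Soprunova and Sottile, 2006). We include its short proof.

**Lemma 3.** The map $\mu(p_1,\dots,p_M)=\prod_i p_i$ is proper, and its derivative is invertible wherever the $p_i$ are pairwise coprime. If at most one $n_i$ is odd, its Brouwer degree is

$$\pm\frac{\lfloor N/2\rfloor!}{\prod_i\lfloor n_i/2\rfloor!}\ne0.$$

*Proof.* A bound on the product bounds all roots, so $\mu$ is proper. The Jacobian of the product of two polynomials is a Sylvester determinant. By the chain rule, the Jacobian of $\mu$ is

$$\pm\prod_{i<j}\ \prod_{p_i(\lambda)=0}p_j(\lambda),$$

with a sign depending only on the orders.

Put the odd order, if any, last. Choose $q\in\mathcal P_N$ with distinct roots, at most one of them real. Its preimages correspond to the ways of distributing its conjugate pairs among the factors, and the displayed multinomial coefficient counts them. At each preimage, the roots of $p_1,\dots,p_{M-1}$ come in nonreal conjugate pairs, so the double product is positive. All preimages therefore have the same sign. ∎

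These two lemmas remove every restriction on the strength of the interconnections.

**Theorem 1.** Let Assumption 1 hold.

1. If at most one vertex is odd, then for every $E$ and every $q\in\mathcal P_N$ there are gains $K_i$ with $\det(zI-F)=q$.
2. If each strongly connected component of $\mathcal D$ has at most one odd vertex, then deadbeat gains exist for every $E$ supported on $\mathcal D$.

*Proof.* Local coordinate changes and preliminary local feedback put each $(A_i,B_i)$ in Brunovský form and preserve Assumption 1. The coordinates then form chains, and the last coordinate of each chain has its own input. Let $d(r)$ be the distance from coordinate $r$ to the end of its chain. A block-diagonal matrix has the form $\operatorname{diag}\{A_i+B_iK_i\}$ exactly when each row $r$ with $d(r)>0$ equals $\iota_{r+1}^\top$.

Given $(p_1,\dots,p_M)$ and $\tau\in[0,1]$, set

$$s=1+\sigma\Big(\prod_i p_i\Big),\qquad D=\operatorname{diag}\{s^{-d(r)}\},\qquad \hat F=\operatorname{diag}\{C(p_i^{[s]})\},$$

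$$F_\tau=sD\hat FD^{-1}+\tau BE.$$

If $d(r)>0$, row $r$ of $sD\hat FD^{-1}$ is $\iota_{r+1}^\top$. Thus $F_1$ is a closed-loop matrix for some decentralized gains. The map

$$\mu_\tau(p_1,\dots,p_M)=\det(zI-F_\tau)$$

is jointly continuous, and $\mu_0=\mu$.

Since $D^{-1}B=B$,

$$s^{-1}D^{-1}F_\tau D=\hat F+s^{-1}\tau BED.$$

Here $\|D\|\le1$, and $\hat F$ lies in a fixed bounded set because all roots of the $p_i^{[s]}$ lie in the unit disc. Characteristic coefficients are Lipschitz on bounded sets. Those of the right-hand side therefore differ from those of $\hat F$ by at most $\Gamma/s$, with $\Gamma$ independent of $\tau$ and the $p_i$. Undoing the scaling, the coefficient of $z^{N-k}$ in $\mu_\tau-\mu_0$ has modulus at most $\Gamma s^{k-1}$.

By Lemma 2 the homotopy is proper. By Lemma 3, $\mu_1$ has nonzero degree, so it is onto. This proves part 1.

For part 2, order the components so that $F$ is block triangular, and apply part 1 to each diagonal block. ∎

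**Remark 2.** Appending a controller state $\xi(k+1)=v(k)$, with its own input $v$, makes an odd subsystem even and preserves Assumption 1. Hence local controllers of order at most one always achieve deadbeat control.

We now prove the converse for $m_i=1$. In Brunovský coordinates, $x_i(k)=(y_i(k),\dots,y_i(k+n_i-1))^\top$. It suffices to use interconnections of the form

$$y_i(k+n_i)=u_i(k)+\sum_{j\to i}e_{ij}y_j(k),$$

with a real $M\times M$ matrix $e$. The gains correspond bijectively to the $p_i$, and

$$\det(zI-F)=\det(\operatorname{diag}\{p_i(z)\}-e).\tag{5}$$

This has the form (4). Call $e$ *obstructed* if no choice of $p_i\in\mathcal P_{n_i}$ makes (5) equal to $z^N$.

Two odd vertices on a common cycle give an immediate obstruction. In general they need not share a cycle. We handle this by showing that a very strongly coupled cycle behaves like a single vertex, whatever deadbeat gains are chosen.

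**Lemma 4.** If $\mathcal D$ is strongly connected and has at least two odd vertices, then some $e$ supported on $\mathcal D$ is obstructed.

*Proof.* We use induction on $M$, for all assignments of orders at once. Take a simple cycle $\mathcal C$ through an odd vertex and label it $1\to2\to\dots\to\ell\to1$. Let $\Pi$ be its $\ell\times\ell$ permutation matrix and let $\nu=n_1+\dots+n_\ell$.

Suppose first that $\mathcal C$ has at least two odd vertices, as it must when $M=2$. Take $e=\operatorname{diag}\{\Pi,0\}$. If (5) equals $z^N$, then

$$p_1\cdots p_\ell=z^\nu+1.\tag{6}$$

Counted with multiplicity, the left side has at least two real roots and the right side has at most one. So $e$ is obstructed.

Now suppose that $\mathcal C$ has exactly one odd vertex. Contract it to one vertex of odd order $\nu$, deleting loops and merging parallel arcs. The smaller digraph is strongly connected and has at least two odd vertices. By induction it supports an obstructed matrix

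$$\tilde e=\begin{bmatrix}0&b^\top\\a&e'\end{bmatrix}.$$

Move the weight of each arc at the contracted vertex to one arc of $\mathcal D$ that represents it. This gives matrices $U,V$ with $\mathbf1^\top U=b^\top$ and $V\mathbf1=a$. With $\Theta=\operatorname{diag}\{t^{n_1},\dots,t^{n_\ell}\}$, the matrix

$$e(t)=\begin{bmatrix}\Theta\Pi&t^{-\nu/2}\Theta U\\t^{-\nu/2}V&e'\end{bmatrix}$$

is supported on $\mathcal D$. We claim that it is obstructed for large $t$. If not, there are deadbeat polynomials $p_{i,t}$ along a sequence $t\to\infty$.

*Step 1: the scale $|z|\sim t$.* Replace $z$ by $tz$ in (5) and divide row $i$ by $t^{n_i}$. This gives

$$\det\big(\operatorname{diag}\{p_{i,t}^{[t]}\}-\hat e(t)\big)=z^N,\qquad \hat e(t)\to\operatorname{diag}\{\Pi,0\}.$$

By Lemma 2 we may pass to a subsequence on which $p_{i,t}^{[t]}\to\hat p_i$. The limits satisfy (6).

The only real root of $z^\nu+1$ is $-1$. Each of $\hat p_1,\dots,\hat p_\ell$ is thus a product of factors $z+1$ and $z^2-2z\cos\theta+1$, so it takes the value $1$ at $0$. Consequently

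$$H_t(z):=\operatorname{diag}_{i\le\ell}\{p_{i,t}^{[t]}(z/t)\}-\Pi\ \to\ I-\Pi,\qquad \operatorname{adj}H_t\to\mathbf1\mathbf1^\top.\tag{7}$$

*Step 2: the scale $|z|\sim1$.* Put

$$Q_t=t^\nu\det H_t=\prod_{i\le\ell}p_{i,t}-t^\nu\in\mathcal P_\nu,\qquad R_t=\operatorname{diag}_{j>\ell}\{p_{j,t}\}-e'.$$

Taking a Schur complement in (5) gives

$$z^N=Q_t\det(R_t-t^{-\nu}VH_t^{-1}U).$$

Expand this determinant in minors of its second term. By the Cauchy–Binet formula and Jacobi's complementary minor identity, each $k\times k$ minor of $VH_t^{-1}U$ is $1/\det H_t$ times a fixed linear combination of minors of $H_t$ of order $\ell-k$. Hence

$$z^N=Q_t\det R_t-\operatorname{tr}\big(\operatorname{adj}(R_t)V\operatorname{adj}(H_t)U\big)+\sum_{k\ge2}t^{-(k-1)\nu}\Lambda_k.\tag{8}$$

The sum is finite, and $\Lambda_k$ is a fixed bilinear expression in minors of $R_t$ and minors of $H_t$ of order $\ell-k$.

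Every proper minor of $H_t$ has degree less than $\nu$, and it is bounded by (7). So (8) has the form (4) in the variables $Q_t$ and $p_{j,t}$, $j>\ell$, with bounded $f_I$. By Lemma 2, these variables converge along a further subsequence. The limit of (8) is

$$z^N=Q\det R-b^\top\operatorname{adj}(R)a=\det(\operatorname{diag}\{Q,p_{\ell+1},\dots,p_M\}-\tilde e).$$

This contradicts the choice of $\tilde e$. ∎

**Theorem 2.** Fix a digraph $\mathcal D$ and controllable single-input pairs $(A_i,B_i)$. The following are equivalent.

1. Every matched linear interconnection on $\mathcal D$ admits stabilizing decentralized static gains.
2. Every such interconnection admits deadbeat decentralized static gains.
3. Each strongly connected component of $\mathcal D$ has at most one odd vertex.

If condition 3 fails, there are $e$ and $\kappa>0$ such that, for every $t>0$, the weights $t^{n_i}e_{ij}$ force the spectral radius of $F$ to be at least $\kappa t$ for all gains.

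*Proof.* Theorem 1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. The last assertion implies $1\Rightarrow3$, so it remains to prove that assertion.

Apply Lemma 4 to a component with at least two odd vertices, and extend $e$ by zero. It remains obstructed, because (5) is only multiplied by the other $p_j$. Define

$$\kappa=\inf_{p_1,\dots,p_M}\sigma\big(\det(\operatorname{diag}\{p_i\}-e)\big).$$

If $\kappa=0$, a minimizing sequence is bounded by Lemma 2, and any of its limit points is deadbeat. Thus $\kappa>0$.

Let $\chi$ be a closed-loop polynomial for the weights $t^{n_i}e_{ij}$. Then $\chi^{[t]}=\det(\operatorname{diag}\{p_i^{[t]}\}-e)$, so $\sigma(\chi)\ge\kappa t$. ∎

**Remark 3.** Take $M=2$ and $e_{12}=e_{21}=c>0$, with $g_{ij}=cy_j$ and tight bounds $W_{ij}$. Condition (3) reads $c\|1/p_i\|_\infty<1$. For a Schur polynomial $p\in\mathcal P_n$, the maximum principle applied to $z^n/p(z)$ on $|z|\ge1$ gives $\|1/p\|_\infty\ge1$, with equality for $p=z^n$. So the LMI is feasible exactly for $c<1$, whatever the orders.

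For $n_1=n_2=1$ no static design does better, since $F$ is symmetric with off-diagonal entry $c$. For $n_1=n_2=2$, the polynomials $z^2\pm\sqrt{2c}\,z+c$ are deadbeat for every $c$.

The single-input hypothesis in Theorem 2 is essential.

**Theorem 3.** Let Assumption 1 hold with $m_i=n_i\ge2$ for all $i$. Then deadbeat gains exist for every digraph and every $E$. Equivalently, for any prescribed block sizes that are all at least two, every real square matrix can be made nilpotent by adding a real block-diagonal matrix.

*Proof.* See Appendix A.

## 4. Application to Interconnected Spring-Mass Systems

Liao et al. (2024) test their design on a chain of masses. Under Euler discretization, each mass is a controllable subsystem of order two, and the spring forces are matched. By Theorem 1, local position and velocity feedback can make this model deadbeat for all masses, stiffnesses, sampling periods and spring layouts.

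To see how much of this improvement survives as $M$ grows, close the chain into a ring of $M\ge3$ equal masses $m$, with stiffness $k_s>0$ and sampling period $h$. Absorbing the local terms into the input, the positions obey

$$y_i(k+2)=u_i(k)+c\,\big(y_{i-1}(k)+y_{i+1}(k)\big),\qquad c=h^2k_s/m,\tag{9}$$

with state $x_i(k)=(y_i(k),y_i(k+1))^\top$. Take $g_{ij}=cy_j$ and the tight bounds $W_{ij}=[c\ \ 0]$.

Part 2 below gives identical subsystems different gains. This idea is known as mistuning in platoon control (Barooah et al., 2009).

**Theorem 4.** The ring (9) has the following properties.

1. The LMI of Liao et al. is feasible exactly when $c<1/2$, whereas deadbeat gains exist for all $c$.
2. For each $P\ge2$ there are $P$-periodic gains and a constant $\beta$, all depending only on $c$ and $P$, such that whenever $P$ divides $M$,
$$\|F^k\|\le\beta\,(2c^P)^{k/(2P)}\qquad(k\ge0).$$
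If $c<1$ and $P$ is large, this is an exponential decay bound independent of $M$.
3. Let each $u_i$ be any causal function of the history of $x_i$ that vanishes on the zero history. Then some initial state of norm one has $\|x(2L)\|\ge c^L$ for all integers $0\le L<M/2$. Thus no exponential decay bound independent of $M$ exists if $c\ge1$.
4. Change the weights of the two arcs between one pair of neighbors to $\gamma c$ and $c/\gamma$, where $\gamma>0$. If $(\gamma-1)^2/\gamma\ge2c^{-M}$, no decentralized static gains stabilize both the original and the changed ring.

*Proof.* *Part 1.* The norm in (3) is $2c\|1/p_i\|_\infty$. Its minimum is $2c$ by Remark 3. Theorem 1 gives the deadbeat gains.

*Part 2.* With periodic gains, $F$ is block circulant. It is therefore unitarily similar to a direct sum of $2P\times2P$ matrices $F(\theta)$. Each describes a ring of $P$ masses whose closing arcs have weights $c\exp(\pm\mathrm i\theta)$, with parallel weights added when $P=2$.

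Only the two terms of (5) that run around this ring depend on $\theta$. Hence

$$\det(zI-F(\theta))=\Delta(z)-2c^P\cos\theta$$

for a polynomial $\Delta$ independent of $\theta$. Use Theorem 1 to give $F(0)$ the characteristic polynomial $z^{2P}-2c^P$. Then $\Delta=z^{2P}$, and the Cayley–Hamilton theorem yields

$$F(\theta)^{2P}=2c^P\cos\theta\;I.$$

So $\|F^{2P}\|\le2c^P$. Since $\|F\|\le\max_\theta\|F(\theta)\|$, which does not depend on $M$, the bound follows.

*Part 3.* Set $y_1(0)=1$ and all other initial coordinates to zero. By induction on time, a mass at distance $d\ge1$ from mass 1 has $y(k)=0$ for $k<2d$. Indeed, its input at time $k-2$ depends on a zero history, and its neighbors' positions at that time are zero.

For $k=2d$ and $d<M/2$, the only nonzero term in (9) comes from the neighbor at distance $d-1$. Thus $y(2d)=c^d$.

*Part 4.* The product of the two weights is unchanged, so only the two terms of (5) that run around the ring change. The constant coefficient changes by $-c^M(\gamma-1)^2/\gamma$. The constant coefficients of two monic Schur polynomials differ by less than 2. ∎

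**Remark 4.** If size-independent decay is required, the coupling range of the LMI on these rings can be doubled and no more. For $c>1$ deadbeat control remains possible, but it entails exponentially large transients. It also requires the coupling to be known to relative accuracy $O(c^{-M/2})$.

## 5. Conclusions

For controllable single-input subsystems with matched linear interconnections, the parities of the orders within each strongly connected component decide whether static decentralized feedback has any coupling limit. When there is none, pooled noise-free data satisfying the rank condition of Liao et al. suffice for deadbeat control. The same holds for fully actuated subsystems of order at least two, regardless of parity.

The proofs establish existence of the gains and do not give an efficient algorithm. The classification of multi-input networks outside Theorems 1 and 3 remains open.

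## Appendix A. Proof of Theorem 3

We may take $A_i=0$ and $B_i=I$. By block triangularity, we may also assume that the nonzero blocks of $E$ form a strongly connected digraph.

Call a solution of an equation in the $p_i$ *regular* if the derivative with respect to their coefficients is invertible there. Regular solutions persist under $C^1$-small perturbations of the equation.

*Step 1: reduction to scalar links.* After generic local changes of basis, the $(n_i,1)$ entry $e_{ij}$ of every nonzero block $E_{ij}$ is nonzero. Let $D_i=\operatorname{diag}\{\tau,1,\dots,1,\tau^{-1}\}$ and $D=\operatorname{diag}\{D_i\}$. As $\tau\to\infty$,

$$\tau^{-2}D^{-1}ED\to E^\infty=[e_{ij}\,\iota_{n_i}\iota_1^\top].$$

Let $r_i$ be real polynomials with

$$\deg r_i\le n_i-2,\qquad r_i(0)\ne0.\tag{10}$$

Let $Z_i$ be the identity matrix with its first row replaced by the coefficients of $r_i$, in increasing degree. By (10), $Z_i$ is invertible and fixes $\iota_{n_i}$. Thus $K_i=Z_iC(p_i)Z_i^{-1}$ satisfies $\iota_1^\top(zI-K_i)^{-1}\iota_{n_i}=r_i/p_i$. With $K=\operatorname{diag}\{K_i\}$, it follows that

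$$\det(zI-K-E^\infty)=\det H,\qquad H=\operatorname{diag}\{p_i\}-\operatorname{diag}\{r_i\}\,e.$$

It suffices to find $r_i$ for which $\det H=z^N$ has a regular solution. For large $\tau$, a nearby $K$ then makes $K+\tau^{-2}D^{-1}ED$ nilpotent, and so $\tau^2DKD^{-1}+E$ is nilpotent.

*Step 2: the induction hypothesis.* Let $S$ be a set of vertices of total order $\nu$, and let subscripts denote submatrices. Call $S$ *solved* if there are $p_i$ and $r_i$, $i\in S$, satisfying (10) and the following conditions.

- **(a)** The $p_i$ are a regular solution of $\det H_S=z^\nu$.
- **(b)** The matrix $L_S=\operatorname{diag}\{p_i(0)/r_i(0)\}-e_S$ has one-dimensional right and left kernels, spanned by $v$ and $w^\top$. For each $j\notin S$, we have $e_{j,S}v\ne0$ unless $e_{j,S}=0$, and $w^\top e_{S,j}\ne0$ unless $e_{S,j}=0$.

A single vertex is solved by $p_i=z^{n_i}$ and $r_i=1$. We show that every solved proper subset can be enlarged.

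*Step 3: adding a path.* By strong connectivity, there is a path outside $S$ whose first vertex receives an arc from $S$ and whose last vertex sends an arc to $S$. Choose a shortest one and label it $1\to\dots\to\ell$, with $\ell\ge1$. By minimality, only vertex 1 receives arcs from $S$, only vertex $\ell$ sends arcs to $S$, and no arc skips forward along the path. Let $S'$ be $S$ together with the path, and let $\nu'$ be its total order.

By (a), $Q=\det H_S$ is a smooth local coordinate for $(p_i)_{i\in S}$ near $Q=z^\nu$. Write $H_Q$ for the corresponding matrix, and put

$$\rho_Q(z)=\Big(\prod_{j=2}^{\ell}e_{j,j-1}\Big)\,e_{1,S}\operatorname{adj}(H_Q(z))\operatorname{diag}_{i\in S}\{r_i(z)\}\,e_{S,\ell}.$$

At $Q=z^\nu$, the matrix $\operatorname{adj}(H_Q(0))\operatorname{diag}\{r_i(0)\}$ is a nonzero multiple of $vw^\top$. So $\rho:=\rho_{z^\nu}(0)\ne0$ by (b).

On the path, set $\bar r_j=z-\alpha_j$ at odd vertices and $\bar r_j=1$ at the others, with nonzero $\alpha_j$ to be chosen. Odd vertices have order at least three, so (10) holds. Multiply $\bar r_1$ by a nonzero constant so that

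$$\rho\prod_{j=1}^\ell\bar r_j=-\pi,\qquad \pi(z):=\prod_{j\le\ell,\ n_j\text{ odd}}(z-\alpha_j).$$

For small $\delta>0$, put $\eta=\delta^{\nu/\ell}$ and

$$Q(z)=\delta^\nu\tilde Q(z/\delta),\quad p_j(z)=\delta^{n_j}\tilde p_j(z/\delta),\quad r_j(z)=\eta\,\delta^{n_j}\bar r_j(z/\delta).$$

Let $R=\operatorname{diag}\{\tilde p_j\}-\eta\operatorname{diag}\{\bar r_j\}e_{\{1,\dots,\ell\}}$. This matrix is upper Hessenberg, so

$$(\operatorname{adj}R)_{\ell1}=\eta^{\ell-1}\prod_{j=2}^\ell\bar r_je_{j,j-1}.$$

The blocks joining $S$ and the path have one nonzero row and one nonzero column, respectively. A Schur complement and the identity $\eta^\ell=\delta^\nu$ therefore give

$$\delta^{-\nu'}\det H_{S'}(\delta z)=\tilde Q\det R-\rho_Q(\delta z)\prod_{j=1}^\ell\bar r_j.\tag{11}$$

As $\delta\to0$, the right side tends to $\tilde Q\prod_j\tilde p_j+\pi$, locally in $C^1$ as a function of $(\tilde Q,\tilde p_1,\dots,\tilde p_\ell)$. The limiting equation is

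$$\tilde Q\prod_j\tilde p_j=z^{\nu'}-\pi(z).\tag{12}$$

Let $s=\deg\pi<\nu'$, and choose $\alpha_j=\varepsilon j$ with $\varepsilon>0$ small and fixed. Rescaling $z$ by $\varepsilon$ shows that the right side of (12) has $s$ simple real roots close to the $\alpha_j$. Its other roots are simple and close to the $(\nu'-s)$th roots of unity, and the one near 1 is real. So all its roots are simple and nonzero, and at least $s+1$ are real.

At most $s+1$ factors on the left of (12) have odd degree. Give each of them one real root, and distribute the rest as real quadratic factors. This solves (12) with pairwise coprime factors that do not vanish at 0. The solution is regular by Lemma 3. By (11), condition (a) holds for $S'$ when $\delta$ is small.

*Step 4: the kernels.* The matrix $L_{S'}$ is singular because $\det H_{S'}(0)=0$. Its $S$-block $L^\delta$ tends to $L_S$ as $\delta\to0$, and it is invertible because $Q(0)=\delta^\nu\tilde Q(0)\ne0$. Its path block has diagonal entries $\asymp1/\eta$ and fixed off-diagonal entries, so it too is invertible.

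For a kernel vector $v'$, the part $v'_S$ is a multiple of $\operatorname{adj}(L^\delta)e_{S,\ell}$, and it determines the remaining entries. The kernel is therefore one-dimensional, and by (b) we can normalize it so that $v'_S\to v$.

The path block is driven only at vertex 1, by $e_{1,S}v'_S\to e_{1,S}v\ne0$. Since no arc skips forward, the Neumann series for its inverse gives $v'_k\asymp\eta^k$ for $1\le k\le\ell$.

Now let $j\notin S'$ with $e_{j,S'}\ne0$. If $e_{j,S}\ne0$, then $e_{j,S'}v'\to e_{j,S}v\ne0$. Otherwise $e_{j,S'}v'$ is a nonempty sum of terms of distinct orders in $\eta$. In both cases it is nonzero for small $\delta$.

The same argument applied to $L_{S'}^\top$, with the path reversed, treats the left kernel. Hence $S'$ is solved. After finitely many enlargements the whole vertex set is solved, and Step 1 applies. ∎
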